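# Pareto Depth versus Dominance Counting: A Threshold at Fifteen Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Items scored against $d$ queries can be ranked by Pareto depth, or by the number of items that dominate them. When the scores are independent, the two rankings agree for large databases, because the limiting depth is $c_dF^{1/d}$, where $F$ is the distribution function. We ask when else they agree. For positive Hölder continuous densities and $d\le 14$, we show that they agree if and only if the copula of the scores is Archimedean, and that the formula $c_dF^{1/d}$ holds only under independence. Both statements are false for every $d\ge 15$, even for log-concave densities. They become true again when the density has $\lceil\ln d\rceil$ continuous derivatives.

## I. Introduction

In multiple-query retrieval each item of a database is described by its dissimilarities to $d$ queries. Hsiao, Calder and Hero [1] rank the items by *Pareto depth*: the non-dominated items form the first front, those that become non-dominated after its removal form the second, and so on. They model the items as i.i.d. points with a continuous positive density $f$ on $[0,1]^d$. Their analysis rests on the fact that, for separable $f$, the rescaled depth converges to $c_dF^{1/d}$. They remark that this formula does not describe the limit for general non-separable densities.

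The formula has an algorithmic meaning. In a large database, $F(x)$ is the fraction of items that dominate $x$. So under independence the Pareto ranking can be reproduced, up to a vanishing fraction of pairs, by counting dominators. Such a count can be estimated from a subsample, for one item at a time, without constructing any front.

In this paper we ask which densities allow this shortcut, and whether the formula itself forces independence. The answers depend on the number of queries.

The two rankings agree whenever the copula is Archimedean, and the limiting depth is then an explicit one-dimensional integral (Proposition 2). Our first main result (Theorem 1) is the converse. For Hölder continuous densities with $d\le14$, no other distribution gives agreement, and only separable densities have limiting depth $c_dF^{1/d}$. The same holds for larger $d$ if $f$ is of class $C^{\lceil\ln d\rceil}$. Our second main result (Theorem 2) shows that fourteen is sharp. For every $d\ge15$ there is a positive, Hölder continuous, log-concave density that is neither separable nor Archimedean, and whose limiting depth is exactly $c_dF^{1/d}$.

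The threshold comes from the equation $(1+a)^d=1+da$. It has a root with positive real part exactly when $d\ge15$. Such a root gives an oscillating perturbation of the uniform density that dies out at the coordinate hyperplanes and preserves the formula.

Section II reviews earlier work. Section III reduces the comparison of the rankings to a differential equation for $F$, and Section IV proves the two theorems. Section V gives examples.

## II. Related work

### A. Pareto depth and longest chains

Both rankings are standard in multi-objective optimization. Dominance counting was used by Fonseca and Fleming [3], and Pareto depth underlies NSGA-II [4].

The Pareto depth of a point is the length of a longest chain ending there. Its asymptotics were found by Bollobás and Winkler [5] for uniform points in any dimension, by Deuschel and Zeitouni [6] for planar densities, and by Calder, Esedoḡlu and Hero [2] in general. Convergence rates are given in [7]. The limit solves a variational problem, which has been studied for particular non-separable models such as Mallows permutations [8] and Luce permutations [9]. We are not aware of a previous characterization of the densities for which the limit is a function of $F$.

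### B. Archimedean copulas and the cross-ratio

For Archimedean copulas we refer to [10]. Binois, Rullière and Roustant [11] use their level sets to estimate the first Pareto front.

The closest result to ours is due to Oakes [12]. Working with survival functions, he showed that a bivariate distribution is Archimedean exactly when its *cross-ratio* $FF_{x_1x_2}/(F_{x_1}F_{x_2})$ is a function of $F$. We show that agreement of the rankings is equivalent to the $d$-variate version of this condition. For $d=2$ our classification therefore reduces to his theorem. His argument is a local integration, and for $d\ge3$ the local statement is false (Section V). Known differential characterizations in higher dimensions, such as [13], impose conditions on the first-order derivatives instead of this single equation. Theorems 1 and 2 determine the dimensions in which Oakes's characterization holds for positive Hölder densities.

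Thresholds caused by complex roots crossing a vertical line are familiar from random search trees [14]. The equation and the phenomenon here are different. Our analytic tools are classical: exponentially weighted norms for Volterra equations, series solutions of Lyapunov–Poincaré type, and the Grace–Walsh–Szegő theorem.

## III. Comparing the two rankings

### A. Depth and count

Let $d\ge2$, and write $x\leqq y$ if $x_i\le y_i$ for all $i$. Throughout, a *density* is a continuous probability density $f:[0,1]^d\to(0,\infty)$, and $F$ is its distribution function. Let $X_1,X_2,\dots$ be i.i.d. with density $f$.

Let $N_n(x)$ be the number of points among $X_1,\dots,X_n$ that are $\leqq x$, and let $h_n(x)$ be the length of a longest chain of such points. Then $h_n(X_i)$ is the Pareto depth of $X_i$ [1, Proposition 1].

Almost surely $N_n/n\to F$ uniformly, by the Glivenko–Cantelli theorem. By [2, Theorem 1 and Lemma 1], there is a constant $c_d>0$ such that almost surely $n^{-1/d}h_n$ converges uniformly to the continuous function
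$$U(x)=\sup_\gamma\ c_d\int_0^1\big(f(\gamma)\,\gamma_1'\cdots\gamma_d'\big)^{1/d}\,dt. \tag{1}$$
The supremum is over coordinatewise nondecreasing $C^1$ curves in the cube with $\gamma(1)\leqq x$. Allowing piecewise $C^1$ curves does not change it.

**Definition 1.** The density $f$ is *concordant* if, almost surely,
$$\Delta_n:=n^{-2}\,\#\{(i,j): i,j\le n,\ h_n(X_i)<h_n(X_j),\ N_n(X_i)>N_n(X_j)\}\longrightarrow0 .$$

**Definition 2.** The density $f$ is *Archimedean* if
$$F(x)=\psi\big(\varphi_1(x_1)+\dots+\varphi_d(x_d)\big)\qquad\text{on }(0,1]^d$$
for decreasing homeomorphisms $\varphi_i:(0,1]\to[0,\infty)$ and $\psi:[0,\infty)\to(0,1]$.

This says that the copula of $F$ is Archimedean with generator $\psi$. Separable densities are the case $\psi(s)=e^{-s}$.

### B. The cross-ratio

Let $f$ be any positive continuous function on a box $B=[0,b]=\prod_i[0,b_i]$, and put $F(x)=\int_{[0,x]}f$. Write $p(x)=x_1\cdots x_d$. The *lower faces* of $B$ are the sets $\{x_i=0\}$. Define commuting averaging operators by
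$$A_iv(x)=\int_0^1v(x_1,\dots,sx_i,\dots,x_d)\,ds,\qquad A=\prod_iA_i,\qquad A^{(i)}=\prod_{j\ne i}A_j .$$
Set $G=Af$ and $G_i=A^{(i)}f$, so that $F=pG$ and $x_iF_{x_i}=pG_i$. The *cross-ratio* of $f$ is
$$K_f=\frac{f\,F^{d-1}}{F_{x_1}\cdots F_{x_d}}=\frac{f\,G^{d-1}}{G_1\cdots G_d}. \tag{2}$$
The second expression defines it on all of $B$. Three properties follow directly from (2).

* **(P1)** $K_f$ is continuous and positive, $K_f(0)=1$, and $K_{cf}=K_f$ for constants $c>0$.
* **(P2)** Let $\Phi(x)=(\Phi_1(x_1),\dots,\Phi_d(x_d))$ with $\Phi_i\in C^1$, $\Phi_i'>0$ and $\Phi_i(0)=0$. If $f=(f^\flat\circ\Phi)\prod_i\Phi_i'(x_i)$, then $F=F^\flat\circ\Phi$ and $K_f=K_{f^\flat}\circ\Phi$.
* **(P3)** On the face $\{x_j=0\}$ the operator $A_j$ acts as the identity. Hence $K_f$ equals there the $(d-1)$-dimensional cross-ratio of the restriction of $f$.

**Proposition 1.** *For a density $f$ the following are equivalent:*

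1. *$f$ is concordant;*
2. *$U=H\circ F$ for some function $H$;*
3. *$K_f=\kappa\circ F$ for some continuous function $\kappa$ on $[0,1]$.*

*In this case $\kappa(0)=1$ and*
$$H(r)=\frac{c_d}{d}\int_0^r\big(\kappa(s)s^{1-d}\big)^{1/d}\,ds. \tag{3}$$
*In particular, $U=c_dF^{1/d}$ if and only if $K_f\equiv1$.*

*Proof.* (1 ⇒ 2) Suppose $U(x)<U(y)$ and $F(x)>F(y)$. These inequalities hold with a margin on neighborhoods of $x$ and $y$, and both neighborhoods have positive probability. Uniform convergence then gives $\liminf\Delta_n>0$. So for concordant $f$, the inequality $F(x)>F(y)$ implies $U(x)\ge U(y)$.

If $F(x)=F(y)>0$, apply this to $x$ and $sy$ and let $s\uparrow1$. By symmetry we get $U(x)=U(y)$. Where $F=0$, we have $U=0$.

(2 ⇒ 3) On $(0,1]^d$ let $g=\frac{c_d}{d}\big(f/\prod_iF_{x_i}\big)^{1/d}$. By the inequality of arithmetic and geometric means, every nondecreasing curve satisfies
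$$c_d\big(f(\gamma)\gamma_1'\cdots\gamma_d'\big)^{1/d}\le g(\gamma)\,(F\circ\gamma)', \tag{4}$$
with equality if
$$\gamma_i'=1/F_{x_i}(\gamma)\quad\text{for all }i. \tag{5}$$
Fix $x\in(0,1]^d$, and let $r=F(x)$ and $0<\varepsilon<r$. The set $S_\varepsilon=\{y\leqq x:F(y)\ge r-\varepsilon\}$ is compact in $(0,1]^d$ and shrinks to $x$ as $\varepsilon\to0$. By Peano's theorem, (5) can be solved backwards from $x$. Along the solution $(F\circ\gamma)'=d$, so it can be continued until it reaches the level $r-\varepsilon$. We obtain
$$\varepsilon\min_{S_\varepsilon}g\le H(r)-H(r-\varepsilon)\le\varepsilon\max_{S_\varepsilon}g .$$
For the lower bound, append this solution to a nearly optimal curve for its starting point. For the upper bound, split any curve in (1) at the level $r-\varepsilon$ and apply (4) to the upper part.

Thus $g(x)$ is the left derivative of $H$ at $F(x)$. So $K_f(x)$ depends only on $F(x)$. The identity $\kappa(F(s,\dots,s))=K_f(s,\dots,s)$ defines a continuous $\kappa$ with $\kappa(0)=1$, and $K_f=\kappa\circ F$ extends to the closed cube by continuity.

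(3 ⇒ 1) Define $H$ by (3), so that $g=H'\circ F$. The part of a nondecreasing curve in the lower faces contributes nothing to (1). Hence (4) gives $U\le H\circ F$. Solutions of (5) give $U(x)\ge H(F(x))-H(\delta)$ for all small $\delta>0$. Therefore $U=H\circ F$.

Since $H$ is continuous and strictly increasing, for each $\varepsilon>0$ and all large $n$ every pair counted by $\Delta_n$ satisfies $|F(X_i)-F(X_j)|\le\varepsilon$. By the strong law for U-statistics,
$$\limsup_n\Delta_n\le\mathbb P\big(|F(X_1)-F(X_2)|\le\varepsilon\big).$$
The level sets of $F$ have measure zero, so the right side tends to $0$ with $\varepsilon$. ∎

**Proposition 2.** *Let $f$ be Archimedean. Then $\varphi_i\in C^1(0,1)$, $\psi\in C^d(0,\infty)$, the density $f$ is concordant, and*
$$U(x)=\frac{c_d}{d}\int_{\varphi_1(x_1)+\dots+\varphi_d(x_d)}^\infty|\psi^{(d)}(s)|^{1/d}\,ds. \tag{6}$$

*Proof.* Fix $i\ne j$. Since $\varphi_j$ is monotone, it is differentiable at some $z\in(0,1)$. Take $x$ in the open cube with $x_j=z$. The level curve of $F$ through $x$ in the $(x_i,x_j)$-plane is a $C^1$ graph, and $\varphi_i+\varphi_j$ is constant along it. Hence $\varphi_i$ is differentiable at $x_i$, with
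$$\varphi_i'(x_i)=\varphi_j'(z)\,F_{x_i}(x)/F_{x_j}(x).$$
As $\varphi_i$ is not constant, $\varphi_j'(z)\neq0$. So $\varphi_i'$ is continuous and nowhere zero.

In the variables $s_i=\varphi_i(x_i)$, the derivatives $\partial_{s_1}\cdots\partial_{s_l}F$ exist and are continuous for $l\le d$. This gives $\psi\in C^d$. In the open cube, $K_f$ equals $\psi^{(d)}\psi^{d-1}/(\psi')^d$ evaluated at $\psi^{-1}(F)$. As in the preceding proof, $K_f=\kappa\circ F$ on the closed cube with $\kappa$ continuous. Proposition 1 applies, and changing variables by $\psi$ in (3) gives (6). ∎

## IV. The critical number of queries

### A. The linearized equation

The linearization of $f\mapsto K_f$ at $f\equiv1$ is
$$L=I+(d-1)A-\sum_iA^{(i)} .$$
For $a\in\mathbb C^d$ with $\operatorname{Re}a_i>0$, let $x^a=\prod_ix_i^{a_i}$, taken to be zero on the lower faces. Then $A_ix^a=x^a/(1+a_i)$, and so
$$Lx^a=\ell_d(a)\,x^a,\qquad \ell_d(a)=1-\frac{1+a_1+\dots+a_d}{(1+a_1)\cdots(1+a_d)} .$$
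Define
$$\rho_d=\max\{\operatorname{Re}a:\ a\in\mathbb C,\ (1+a)^d=1+da\}.$$
Since $a=0$ is a root, $\rho_d\ge0$.

**Lemma 1.** *If $\sigma>\rho_d$, then $|\ell_d|$ is bounded away from zero on $\{a:\operatorname{Re}a_i\ge\sigma\text{ for all }i\}$.*

*Proof.* The numbers $w_i=1/(1+a_i)$ lie in the closed disc $D$ with diameter $[0,1/(1+\sigma)]$. In these variables $\ell_d$ is the polynomial
$$1+(d-1)\prod_iw_i-\sum_i\prod_{j\ne i}w_j .$$
It is symmetric and affine in each variable. The Grace–Walsh–Szegő theorem [15, Section 3.4] states that every value taken by such a polynomial on $D^d$ is also taken at some point $(w,\dots,w)$ with $w\in D$.

The value at $w=0$ is $1$. A zero with $w\ne0$ would give a root $a=1/w-1$ with $\operatorname{Re}a\ge\sigma>\rho_d$. So the polynomial has no zero on the compact set $D^d$. ∎

**Lemma 2.** *We have $\rho_d=0$ for $2\le d\le14$, and $0<\rho_d<(\ln d)/d$ for $d\ge15$.*

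*Proof.* Suppose $\rho_{d+1}=0$. By Lemma 1, for each $\varepsilon>0$ the function $a\mapsto\ell_{d+1}(a,\dots,a,\varepsilon)$ has no zero with $\operatorname{Re}a>0$. Letting $\varepsilon\downarrow0$, Hurwitz's theorem gives $\rho_d=0$. To decide when $\rho_d$ vanishes it is therefore enough to treat $d=14$ and $d=15$.

There are no positive real roots, by Bernoulli's inequality. By conjugation we may restrict to the open first quadrant. There the roots are the points at which
$$\Lambda(a)=d\operatorname{Log}(1+a)-\operatorname{Log}(1+da)$$
lies in $2\pi\mathrm i\mathbb Z$. In this quadrant $\operatorname{Im}\Lambda>0$, because $s\mapsto\arg(1+sa)$ has the strictly decreasing derivative $\operatorname{Im}a/|1+sa|^2$ on $s\ge0$. Also $\operatorname{Im}\Lambda$ is bounded, and $\operatorname{Re}\Lambda\to\infty$ as $|a|\to\infty$.

For $t\ge0$ write $\Lambda(\mathrm it)=\mu(t)+\mathrm i\nu(t)$, that is,
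$$\mu(t)=\tfrac12\ln\frac{(1+t^2)^d}{1+d^2t^2},\qquad \nu(t)=d\arctan t-\arctan(dt).$$
Differentiation gives
$$\mu'=(dt^2-1)\,q,\qquad\nu'=(d+1)t\,q,\qquad q=\frac{d(d-1)t}{(1+t^2)(1+d^2t^2)} . \tag{7}$$

*The case $d=14$.* Let $t_0=3/5$. Then $\mu(t_0)>0$, since $1.36^{14}>74>71.56$. Also
$$\nu(t_0)<14(0.541)-1.45<2\pi .$$
Put $\lambda=15t_0/(14t_0^2-1)>0$. By (7), the function $\nu-\lambda\mu$ increases on $[0,t_0]$ and decreases afterwards. Its maximum is therefore less than $2\pi$.

The harmonic function $\operatorname{Im}\Lambda-\lambda\operatorname{Re}\Lambda$ is nonpositive on the positive real axis and tends to $-\infty$ at infinity. By the maximum principle it is less than $2\pi$ throughout the quadrant. At a root it would be a positive multiple of $2\pi$. Hence $\rho_{14}=0$.

*The case $d=15$.* Let $t_1=1/\sqrt3$. Then $\mu(t_1)<0$, since $(4/3)^{15}<75<76$. Also
$$\nu(t_1)=\tfrac{5\pi}{2}-\arctan(15t_1)>2\pi .$$
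By (7), $\mu<0$ on $(0,t_1]$. Moreover $\nu$ takes the value $2\pi$ exactly once, at a point of $(0,t_1)$, and $\nu'>0$ there.

Now map the boundary of a large quarter disc by $\Lambda$. The real segment goes to the real axis, and the arc goes to the right half-plane. So the image crosses the ray $2\pi\mathrm i+(-\infty,0]$ exactly once, transversally and away from its endpoint. By the argument principle, $\Lambda$ takes the value $2\pi\mathrm i$ inside the quarter disc. Hence $\rho_{15}>0$.

*The upper bound.* If $\sigma+\mathrm i\xi$ is a root with $\sigma>0$, then
$$(1+d\sigma)^2+d^2\xi^2=\big((1+\sigma)^2+\xi^2\big)^d\ge(1+\sigma)^{2d}+d(1+\sigma)^{2d-2}\xi^2 .$$
Since $(1+\sigma)^d>1+d\sigma$, this forces $(1+\sigma)^{2d-2}<d$. For $d\ge15$ the number $v=(\ln d)/(2d-2)$ is less than $0.1$. Thus $\sigma<e^v-1<1.1v<(\ln d)/d$. ∎

For $d=15$ the root found above is approximately $0.004+0.569\,\mathrm i$.

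### B. Rigidity

The next result says that a solution of $K_f=\kappa\circ F$ is determined by its behavior at the lower faces. The function $\kappa$ is not assumed to be Lipschitz, and an integration by parts will make up for this.

**Proposition 3.** *Let $f$ and $\tilde f$ be positive and continuous on a box $B=[0,b]$, and equal to $1$ on its lower faces. Suppose that $K_f=\kappa\circ F$ and $K_{\tilde f}=\kappa\circ\tilde F$ for the same continuous function $\kappa$. If $|f-\tilde f|\le Cp^\alpha$ for some $\alpha>\rho_d$, then $f=\tilde f$.*

*Proof.* *Step 1: inverting $L$.* For $y\in B$ with $p(y)>0$ and for $\sigma>\rho_d$, consider the Hilbert space with norm
$$\|v\|^2=\int_{[0,y]}|v|^2p^{-2\sigma-1}\,dx .$$
The substitution $x_i=y_ie^{-t_i}$, together with $v\mapsto p^{-\sigma}v$, identifies it with $L^2(\mathbb R_+^d)$. The operator $A_i$ becomes
$$v\mapsto\int_0^\infty e^{-(1+\sigma)s}\,v(t+se_i)\,ds ,$$
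whose adjoint is convolution in $t_i$ with $e^{-(1+\sigma)s}\mathbf 1_{s>0}$.

By the Paley–Wiener theorem, the Laplace transform identifies $L^2(\mathbb R_+^d)$ with the Hardy space of $\{\operatorname{Re}z_i>0\text{ for all }i\}$. There $A_i^*$ is multiplication by $(1+\sigma+z_i)^{-1}$, and $L^*$ is multiplication by $\ell_d(\sigma+z_1,\dots,\sigma+z_d)$. By Lemma 1, $L$ is invertible and
$$\|A_i\|\le\frac1{1+\sigma},\qquad\|L^{-1}\|\le\Gamma_\sigma:=\sup_{\operatorname{Re}a_i\ge\sigma}\frac1{|\ell_d(a)|}<\infty . \tag{8}$$
The constant $\Gamma_\sigma$ does not depend on $y$ and is nonincreasing in $\sigma$.

*Step 2: an equation for the difference.* Let $u=f-\tilde f$ and $V=|Au|+\sum_i|A^{(i)}u|$. Let $\varepsilon=\varepsilon(y)$ be the maximum over $[0,y]$ of
$$|f-1|,\quad|\tilde f-1|,\quad|\kappa(F)-1|,\quad|\kappa(\tilde F)-1| .$$
It is bounded on $B$. Since $\kappa(0)=1$ by (P1), it tends to $0$ as $p(y)\to0$. All constants below are independent of $y$ and $\sigma$.

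Put $Q=G^{1-d}\prod_iG_i$, and define $\tilde Q$ likewise. By (2) we have $f=\kappa(F)Q$, so
$$u=\kappa(F)(Q-\tilde Q)+\big(\kappa(F)-\kappa(\tilde F)\big)\tilde Q .$$
On $[0,y]$ the averages $G,G_i,\tilde G,\tilde G_i$ are within $\varepsilon$ of $1$, and they lie in a fixed compact subinterval of $(0,\infty)$. The gradient of $(g_0,\dots,g_d)\mapsto g_0^{1-d}g_1\cdots g_d$ at $(1,\dots,1)$ is $(1-d,1,\dots,1)$. The mean value theorem therefore gives, pointwise on $[0,y]$,
$$Lu=\big(\kappa(F)-\kappa(\tilde F)\big)\tilde Q+O(\varepsilon V). \tag{9}$$

Fix $j$ and write $D_jv=\partial_{x_j}(x_jv)$. Then $A_jD_jv=v$ whenever $v$ and $D_jv$ are bounded and continuous on $\{p>0\}$. Define
$$W=\frac1p\int_{\tilde F}^{F}(\kappa(s)-1)\,ds,\qquad R_j=\frac{\tilde Q}{\tilde G_j}=\tilde G^{1-d}\prod_{i\ne j}\tilde G_i .$$
Since $F-\tilde F=pAu$, we have $|W|\le\varepsilon|Au|$. Since $x_jF_{x_j}=pG_j$, we have
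$$D_jW=(\kappa(F)-1)G_j-(\kappa(\tilde F)-1)\tilde G_j=\big(\kappa(F)-\kappa(\tilde F)\big)\tilde G_j+(\kappa(F)-1)A^{(j)}u .$$
Every average appearing in $R_j$ contains the operator $A_j$, and $x_j\partial_{x_j}A_j=I-A_j$. Hence $R_j$ and $x_j\partial_{x_j}R_j$ are bounded. Multiplying the last display by $R_j$ and using the product rule, we turn (9) into
$$Lu=D_j(R_jW)+E_j,\qquad|E_j|\le C\varepsilon V .$$
Applying $A_j$ yields
$$LA_ju=R_jW+A_jE_j . \tag{10}$$

*Step 3: conclusion.* Suppose $\|u\|<\infty$, and let $M=\max_j\|A_ju\|$. Since $d\ge2$, (8) gives $\|Au\|\le M/(1+\sigma)$ and $\|V\|\le(d+1)M$. By (10),
$$M\le\frac{C\,\Gamma_\sigma\,\varepsilon(y)}{1+\sigma}\,M . \tag{11}$$
If the factor on the right is less than $1$, then $A_1u=0$, and so $u=D_1A_1u=0$ on $[0,y]$.

First fix $\sigma\in(\rho_d,\alpha)$. Then $\|u\|<\infty$, and the factor in (11) is less than $1$ whenever $p(y)$ is small. Thus $u=0$ on $\{p\le\eta\}$ for some $\eta>0$. It follows that $\|u\|<\infty$ for $y=b$ and every $\sigma$. Taking $\sigma$ large in (11) gives $u=0$ on $B$. ∎

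Call a positive function on a closed $d$-dimensional box *regular* if either $d\le14$ and it is Hölder continuous with some positive exponent, or $d\ge15$ and it is of class $C^{\lceil\ln d\rceil}$.

**Theorem 1.** *Let $f$ be a regular density on $[0,1]^d$. Then*

1. *$U=c_dF^{1/d}$ if and only if $f$ is separable;*
2. *$f$ is concordant if and only if it is Archimedean.*

*Proof.* Proposition 2 gives both "if" statements. By Proposition 1, it remains to prove the following two claims for regular $f$, not necessarily of mass one.

* (a) If $K_f\equiv1$, then $f$ is separable.
* (b) If $K_f=\kappa\circ F$ with $\kappa$ continuous, then a constant multiple of $f$ is Archimedean.

We first check the decay hypothesis of Proposition 3. Let $u$ be a difference of regular functions that vanishes on the lower faces. If $d\le14$, then for some $\beta>0$
$$|u|\le C\min_ix_i^\beta\le Cp^{\beta/d},$$
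and $\beta/d>0=\rho_d$. If $d\ge15$, let $m=\lceil\ln d\rceil\le d$. For each set $S$ of $m$ coordinates, integrating the mixed derivative of $u$ in these coordinates gives $|u|\le C\prod_{i\in S}x_i$. The geometric mean over all $S$ gives $|u|\le Cp^{m/d}$, and $m/d>\rho_d$ by Lemma 2. So the hypothesis holds in both cases.

We now use induction on $d$. Claim (a) is trivial for $d=1$. Let $d\ge2$, suppose $K_f=\kappa\circ F$, and rescale so that $f(0)=1$.

On the lower faces $K_f=\kappa(0)=1$. The restriction of $f$ to each lower face is regular, so it is separable by (P3) and the induction hypothesis. With $f_i(s)=f(se_i)$, this means that $f(x)=\prod_if_i(x_i)$ on all lower faces.

Let $\Phi_i(s)=\int_0^sf_i$, and define $f^\flat$ on the box $B=\Phi([0,1]^d)$ by
$$f^\flat(\Phi(x))=f(x)\Big/\prod_if_i(x_i).$$
Then $f^\flat$ is regular and equals $1$ on the lower faces. By (P2), $K_{f^\flat}=\kappa\circ F^\flat$.

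If $\kappa\equiv1$, apply Proposition 3 to $f^\flat$ and the constant function $1$. We get $f^\flat\equiv1$, which proves (a).

For general $\kappa$, take $z,z'\in B$ with $p(z)=p(z')>0$. Let $T$ be the diagonal linear map with $Tz=z'$. It has determinant one, so $\tilde f=f^\flat\circ T$ satisfies $\tilde F=F^\flat\circ T$ and $K_{\tilde f}=\kappa\circ\tilde F$ on $[0,z]$. Proposition 3 gives $\tilde f=f^\flat$ on $[0,z]$, and hence $F^\flat(z)=F^\flat(z')$.

Therefore $F^\flat=\Psi\circ p$ for some function $\Psi$. Restricting to the diagonal of $B$ shows that $\Psi$ is continuous and strictly increasing. Thus $F(x)=\Psi\big(\prod_i\Phi_i(x_i)\big)$. This proves (b), with $\varphi_i=-\ln(\Phi_i/\Phi_i(1))$. ∎

### C. Exceptional densities

**Theorem 2.** *For every $d\ge15$ there is a Hölder continuous, log-concave density $f:[0,1]^d\to(0,\infty)$, real-analytic in the open cube, such that $U=c_dF^{1/d}$ and $f$ is not Archimedean. In particular, $f$ is concordant and not separable.*

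*Proof.* *Step 1: a solution of the linearized equation.* By Lemma 2, $(1+a)^d=1+da$ has a non-real root $a_*$ with $\operatorname{Re}a_*=\rho_d>0$. The polynomial $\prod_i(1+a_i)-1-\sum_ia_i$ vanishes at $(a_*,\dots,a_*)$. Its derivative in $a_1$ there is $(1+a_*)^{d-1}-1$, which is nonzero because $|1+a_*|>1$. So its zero set is locally a graph over $(a_2,\dots,a_d)$, and we can fix $a\in\mathbb C^d$ with
$$\ell_d(a)=0,\qquad\operatorname{Re}a_i>\tfrac23\rho_d\ \text{ for all }i,\qquad\operatorname{Im}a_1\ne0,\qquad a_2\ne a_3 .$$

*Step 2: a solution of $K_f\equiv1$.* Let $\mathcal W$ be the real Banach algebra of series
$$w=\sum_{j,l\ge0}w_{jl}\,\zeta^j\bar\zeta^{\,l},\qquad w_{lj}=\overline{w_{jl}},\qquad\|w\|=\sum_{j,l}|w_{jl}|<\infty .$$
Its elements are real-valued functions on the closed unit disc, real-analytic in the interior. Let $A_i$ act on $\mathcal W$ by dividing $w_{jl}$ by $1+ja_i+l\bar a_i$. This operator has norm at most one. For $0<\tau\le\frac12$, the substitution $\zeta=\tau x^a$ is a continuous algebra homomorphism from $\mathcal W$ to $C([0,1]^d)$ that commutes with every $A_i$.

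The operator $L$ multiplies $w_{jl}$ by $\ell_d(ja+l\bar a)$. In particular $L\operatorname{Re}\zeta=0$. Let $\mathcal W_2$ be the subspace of series containing only terms with $j+l\ge2$. For such terms $\operatorname{Re}(ja_i+l\bar a_i)>\frac43\rho_d$. By Lemma 1, $L$ has a bounded inverse on $\mathcal W_2$.

For small $w$, the equation
$$1+w=(1+Aw)^{1-d}\prod_i(1+A^{(i)}w) \tag{12}$$
can be written as $Lw=\mathcal N(w)$. Here $\mathcal N(w)$ collects the terms of degree at least two in the power series expansion of the right side. Thus $\mathcal N(0)=0$, and near $0$
$$\|\mathcal N(w)-\mathcal N(w')\|\le C(\|w\|+\|w'\|)\,\|w-w'\| .$$
If $w$ has no constant term, then $\mathcal N(w)\in\mathcal W_2$.

Fix a sufficiently small $\delta\in(0,\frac14)$. Then $v\mapsto L^{-1}\mathcal N(\delta\operatorname{Re}\zeta+v)$ is a contraction of the ball $\{v\in\mathcal W_2:\|v\|\le\delta\}$. Let $v$ be its fixed point. Then $w=\delta\operatorname{Re}\zeta+v$ solves (12), and $S=1+w\ge\frac12$. Hence
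$$f_\tau(x)=S(\tau x^a)$$
is positive and continuous, equals $1$ on the lower faces, and satisfies $K_{f_\tau}\equiv1$.

*Step 3: it is not Archimedean.* If a multiple of $f_\tau$ were Archimedean, then in the open cube
$$\frac{G_2}{G_3}=\frac{x_2F_{x_2}}{x_3F_{x_3}}=\frac{x_2\varphi_2'(x_2)}{x_3\varphi_3'(x_3)}$$
would not depend on $x_1$. Letting $x_1\to0$ would give $G_2\equiv G_3$. However,
$$G_2(x)-G_3(x)=\delta\tau\operatorname{Re}\frac{(a_2-a_3)\,x^a}{\prod_i(1+a_i)}+O(\tau^2).$$
Since $a_2\ne a_3$ and $\operatorname{Im}a_1\ne0$, the real part is nonzero at some interior point. So $G_2\not\equiv G_3$ for all small $\tau$.

*Step 4: log-concavity.* Fix $0<\beta<\min(1,\operatorname{Re}a_1,\dots,\operatorname{Re}a_d)$, and let $\phi(s)=\frac12(s+s^{1+\beta})$. Define
$$f(x)=Z^{-1}S(\zeta(x))\prod_i\phi'(x_i),\qquad\zeta(x)=\tau\prod_i\phi(x_i)^{a_i},$$
where $Z$ is the normalizing constant. This density is positive and Hölder continuous on the closed cube, and real-analytic inside. It is obtained from a multiple of $f_\tau$ by a coordinatewise change of variables. So it is not Archimedean, and $K_f\equiv1$ by (P1) and (P2). Proposition 1 gives $U=c_dF^{1/d}$.

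The functions $s\phi'/\phi$ and $s^2\phi''/\phi$ are bounded, and $|\zeta|\le\tau p^\beta$. Hence $x_i\zeta_{x_i}$ and $x_ix_j\zeta_{x_ix_j}$ are $O(\tau p^\beta)$. Since $\ln S$ is smooth on $\{|\zeta|\le\frac12\}$,
$$x_ix_j\,\partial_{x_i}\partial_{x_j}\ln S(\zeta(x))=O(\tau p^\beta).$$
On the other hand, for some $c>0$,
$$s^2(\ln\phi')''(s)\le s^2\phi'''(s)/\phi'(s)\le-cs^\beta .$$
Because $x_i^\beta\ge p^\beta$, the symmetric matrix $\big(x_ix_j\,\partial_{x_i}\partial_{x_j}\ln f\big)_{i,j}$ is at most $(C\tau-c)p^\beta$ times the identity. For small $\tau$ it is negative definite throughout the open cube. So $f$ is log-concave. ∎

## V. Examples

### A. The Frank copula

Let $d=2$ and $\theta>0$. The Frank copula has a smooth positive density and the generator $\psi(s)=-\theta^{-1}\ln\big(1-(1-e^{-\theta})e^{-s}\big)$. Since $c_2=2$, formula (6) gives
$$U(x)=\frac2{\sqrt\theta}\operatorname{arsinh}\sqrt{e^{\theta F(x)}-1}.$$
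This copula is the scaling limit of Mallows permutations, and $U(1,1)$ is the longest increasing subsequence constant of Mueller and Starr [8]. Their result thus provides an independent check of (6).

### B. The role of the boundary

By (2), the cross-ratio of a product of independent blocks is the product of their cross-ratios. The bivariate Clayton copula $(x_1^{-\theta}+x_2^{-\theta}-1)^{-1/\theta}$, with $\theta>0$, has cross-ratio $1+\theta$. So does the trivariate copula
$$F(x)=x_3\,(x_1^{-\theta}+x_2^{-\theta}-1)^{-1/\theta},$$
which is not symmetric and hence not Archimedean. Its density is smooth and positive in the open cube, but it is unbounded and tends to zero on parts of the boundary. Thus for $d\ge3$ the cross-ratio condition has no purely local Archimedean characterization, and the proof of Theorem 1 must use the behavior of $f$ at the lower faces.

## VI. Conclusions

For up to fourteen queries and a positive Hölder density, counting dominators reproduces the Pareto ranking exactly when the scores have an Archimedean copula, and the depth formula used in [1] characterizes independence. From fifteen queries on both characterizations fail, unless more smoothness is assumed.

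Two questions about regularity remain open. We do not know whether Hölder continuity can be weakened to continuity for $3\le d\le14$. We also do not know whether a fixed amount of smoothness, such as Lipschitz continuity, can replace $C^{\lceil\ln d\rceil}$ in all dimensions.
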